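\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, mathtools, bbm, hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lah}{Lah}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\stirfir}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\stirsec}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
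\numberwithin{equation}{section}

\begin{document}

\title[Cones generated by non-symmetric random walks]{Cones generated by non-symmetric random walks: an upper bound theorem, thresholds and recovery of monotone signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the positive hull of an $n$-step random walk in $\R^d$ whose increments need not be symmetric. We express its expected face numbers through a barycentric subdivision and find their exact suprema over all increment distributions. For symmetric increments, the $k$-faces are known to have a threshold at $d=(k+r)\log n$ with $r=1/2$. We prove that, for $k\geq 1$, the possible values of $r$ fill exactly the interval $[k/(2k+1),1/2]$ for i.i.d.\ increments and $[k/(2k+1),1]$ for exchangeable ones. A drift leaves the Gaussian threshold unchanged, but lowers the Cauchy threshold by an explicit amount. As an application, we determine how many rows the best matrix with randomly ordered columns needs to recover a monotone signal with $k$ jumps.
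\end{abstract}

\maketitle

\section{Introduction}
This paper determines how far the face numbers of the cone generated by a random walk can move when the increments are allowed to be non-symmetric. Let $\xi_1,\dots,\xi_n$ be random vectors in $\R^d$, where $n\geq d$, and put
\[
S_i\coloneqq\xi_1+\dots+\xi_i,\qquad C_n^B\coloneqq\pos\{S_1,\dots,S_n\},\qquad
p_k\coloneqq\frac{\E[f_k(C_n^B)]}{\binom nk}.
\]
Here $f_k$ counts the faces of dimension $k\in\{0,\dots,d-1\}$. For i.i.d.\ increments with a centrally symmetric density, Godland and Kabluchko~\cite{GK} computed $p_k$. Kabluchko and Steigenberger~\cite{KS} wrote the result as
\begin{equation}\label{eq:sym}
p_k=2\,\P\bigl[\Lah(n,k)_{1/2}\in\{d-1,d-3,\dots\}\bigr].
\end{equation}
They defined the $r$-Lah distribution $\Lah(n,k)_r$ for all real $r\geq0$ and showed that it concentrates around $(k+r)\log n$ when $k$ is fixed. Thus $p_k$ passes from $0$ to $1$ as $d$ crosses $(k+\frac12)\log n$. The number $p_k$ is also the probability that a monotone signal with $k$ randomly placed jumps is determined by its image under the matrix with columns $\xi_1,\dots,\xi_n$.

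We ask which thresholds $(k+r)\log n$ can occur without symmetry. Two known facts suggest opposite answers. The expected face numbers of the \emph{convex} hull of a random walk do not depend on symmetry at all~\cite{KVZ}, and so neither do the weak thresholds found in~\cite{KM}. On the other hand, symmetry is very costly for sparse non-negative signals, with which monotone signals are compared in~\cite[Section~5]{KS}. A centered Gaussian matrix needs about $n/2$ rows to recover them, and appending one row of ones reduces this to order $k\log n$; see~\cite{DT09,DT10}.

For every $k\geq1$, we will show that the set of possible values of $r$ is
\begin{equation}\label{eq:range}
\Bigl[\frac{k}{2k+1},\frac12\Bigr]\ \text{ for i.i.d.\ increments},\qquad
\Bigl[\frac{k}{2k+1},1\Bigr]\ \text{ for exchangeable increments}.
\end{equation}
So asymmetry can help, but it saves at most $(\log n)/(4k+2)$ dimensions to first order. The left endpoint comes from an upper bound theorem for random walks, which gives the supremum of $\E[f_k(C_n^B)]$ for all $n,d,k$ in terms of cyclic polytopes. Intermediate values occur for classical distributions. For isotropic Cauchy increments centered at distance $\kappa$ from the origin, $r$ solves
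\[
\tan(\pi r)=\pi(k+r)(1+\kappa^{-2}),
\]
whereas Gaussian increments have $r=1/2$ whatever their mean.

The closest earlier work without symmetry is that of Bolotin and Zaporozhets~\cite{BZ1}, which builds on~\cite{BZ2}. They proved that the partial sums avoid the origin in their convex hull for as many permutations as the cycle sums do. Under general position, this is the case $k=0$ of our Theorem~\ref{thm:sd}. Cycle sums, the Euler characteristic and geometric time horizons were also used for symmetric walks by Kabluchko~\cite{K}. We claim nothing new for $k=0$, where the upper bound theorem is trivial. For $k\geq1$, the formulas and thresholds for $C_n^B$ known to us assume symmetry or concern bridges.

In Section~\ref{sec:cycles} we relate $C_n^B$ to the barycentric subdivision of a cone with only about $\log n$ generators. Section~\ref{sec:ubt} contains the upper bound theorem and a central limit theorem for the distribution which replaces the $r$-Lah distribution in the extremal case. In Section~\ref{sec:thresholds} we prove~\eqref{eq:range} and treat the Gaussian and Cauchy walks. The consequences for compressed sensing are drawn in Section~\ref{sec:cs}.

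\section{Cycle sums and barycentric subdivisions}\label{sec:cycles}
We write $[n]=\{1,\dots,n\}$, and $\stirfir nj$ and $\stirsec nj$ for the unsigned Stirling numbers of the first and second kind, which vanish for $j<0$. Unless stated otherwise, $0\leq k<d\leq n$ and the increments satisfy the following assumptions.
\begin{itemize}
\item[(Ex)] The law of $(\xi_1,\dots,\xi_n)$ is invariant under permutations.
\item[(GP)] Almost surely, any $d$ of the vectors $S_1,\dots,S_n$ are linearly independent.
\end{itemize}
For i.i.d.\ increments, (GP) holds for all $n\geq d$ if and only if $\P[S_j\in H]=0$ for every $j\in\N$ and every linear hyperplane $H$. Indeed, the latter condition is necessary by considering $S_j,S_{2j},\dots,S_{dj}$, and sufficient by independence of $S_{i_1},S_{i_2}-S_{i_1},\dots$. It holds for absolutely continuous increments, and it passes to orthogonal projections onto non-zero subspaces.

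Call a finite family $(y_c)_{c\in\cC}$ in $\R^d$ \emph{generic} if any $d$ or fewer of its members are linearly independent. Under (Ex) and (GP), the sums of the $\xi_i$ over pairwise disjoint non-empty subsets of $[n]$ almost surely form a generic family. For $d$ subsets, this is (GP) after a permutation. Fewer than $d$ subsets can be turned into $d$ subsets by splitting them and adding singletons, so their sums are independent too.

For $A\subseteq\cC$ let
\[
K(A)\coloneqq\{u\in\R^d:\langle u,y_c\rangle=0\text{ for }c\in A,\ \langle u,y_c\rangle\geq0\text{ for }c\notin A\}.
\]
We denote by $f_j^*(D)$ the number of $j$-dimensional faces of a cone $D$ other than $D$ itself. The following lemma is standard.

\begin{lemma}\label{lem:exposed}
For a generic family $(y_c)_{c\in\cC}$ and a proper subset $A\subsetneq\cC$, the following conditions are equivalent:
\begin{itemize}
\item[(i)] $K(A)\neq\{0\}$;
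\item[(ii)] some $u$ satisfies $\langle u,y_c\rangle=0$ for $c\in A$ and $\langle u,y_c\rangle>0$ for $c\notin A$;
\item[(iii)] the only $h\in\R^A\times\R_+^{\cC\setminus A}$ with $\sum_ch_cy_c=0$ is $h=0$.
\end{itemize}
If they hold, we call $A$ \emph{exposed}. There are $f_j^*(\pos\{y_c:c\in\cC\})$ exposed sets of size $j$. The collection of exposed sets does not change if the $y_c$ are multiplied by positive numbers or perturbed by a sufficiently small amount.
\end{lemma}

\begin{proof}
A non-zero $u\in K(A)$ is orthogonal to fewer than $d$ of the $y_c$. These are linearly independent, so a small change of $u$ gives (ii). If (ii) holds, pairing a relation as in (iii) with $u$ shows that $h$ vanishes outside $A$, and then $h=0$ because $|A|<d$. If (iii) holds, the compact set $\conv\{y_c:c\notin A\}$ misses the linear span of $\{y_c:c\in A\}$, and separation gives (i).

By (ii), the map $A\mapsto\pos\{y_c:c\in A\}$ is a bijection from the exposed sets to the proper faces, and it turns size into dimension. Positive factors do not change $K(A)$. Finally, both (iii) and the condition $K(A)=\{0\}$ are open, by compactness of the unit sphere.
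\end{proof}

Take a uniform random permutation of $[n]$, independent of the increments, and let $N_n$ be the number of its cycles. Recall that $\P[N_n=N]=\stirfir nN/n!$. For a cycle $c$ put $Y_c\coloneqq\sum_{i\in c}\xi_i$, and let $D_n$ be the positive hull of these $N_n$ cycle sums.

\begin{theorem}\label{thm:sd}
Under \textup{(Ex)} and \textup{(GP)},
\begin{equation}\label{eq:sd}
\E[f_k(C_n^B)]=k!\sum_{j=k}^{d-1}\stirsec jk\,\E[f_j^*(D_n)]+R_k(n,d),
\end{equation}
where the last term does not depend on the law of the increments:
\[
R_k(n,d)\coloneqq\frac{2\cdot k!}{n!}\sum_{l\geq0}\stirfir n{d-2l-1}\stirsec{d-2l-1}k.
\]
\end{theorem}

Barycentric subdivision cuts the relative interior of a $j$-dimensional simplicial cone into cones of which $k!\stirsec jk$ have dimension $k$. Hence the first term in~\eqref{eq:sd} is the expected number of $k$-faces in the barycentric subdivision of the relative boundary of $D_n$. For the proof, and for all later arguments, we need the following random cone.

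\begin{definition}\label{def:K}
Let $I=\{i_1<\dots<i_k\}$ be a uniform random $k$-subset of $[n]$, and let $i_0=0$. It cuts $[n]$ into the blocks $B_l=\{i_{l-1}+1,\dots,i_l\}$, $1\leq l\leq k$, and $B_0=\{i_k+1,\dots,n\}$. Given $I$, choose independent uniform permutations of the blocks. All these choices are independent of the increments. The cycles in $B_1,\dots,B_k$ are called \emph{tight} and their number is denoted by $J$. The cycles in $B_0$ are called \emph{loose} and their number is denoted by $M$. We put
\[
K\coloneqq\{u\in\R^d:\langle u,Y_c\rangle=0\text{ for tight }c,\ \langle u,Y_c\rangle\geq0\text{ for loose }c\}.
\]
\end{definition}

The mean and the variance of $N_m$ are $\log m+O(1)$. For fixed $k$, we have $\log|B_l|/\log n\to1$ in probability for each $l$. Therefore, as $n\to\infty$,
\begin{equation}\label{eq:lln}
\frac J{\log n}\to k,\qquad\frac M{\log n}\to1\qquad\text{in probability},
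\end{equation}
and both ratios are bounded in $L^2$.

For a polyhedral cone $C\subseteq\R^d$, let $\chi(C)$ be the Euler characteristic of $C\cap\partial[-1,1]^d$. It equals $1-(-1)^{\dim C}$ if $C$ is a linear subspace, and $1$ otherwise. A common triangulation shows that every linear relation between indicator functions of polyhedral cones also holds between their values of $\chi$.

\begin{proposition}\label{prop:K}
We have $p_k=\E[\chi(K)]$. In particular,
\begin{equation}\label{eq:pK}
\bigl|p_k-\P[K\neq\{0\}]\bigr|\leq k/n.
\end{equation}
\end{proposition}

\begin{proof}
Spitzer's lemma~\cite[Theorem~2.2]{Sp} says that, for real numbers $x_1,\dots,x_m$ and a uniform permutation $\sigma$ of $[m]$, the random variables
\[
\max_{0\leq i\leq m}\bigl(x_{\sigma(1)}+\dots+x_{\sigma(i)}\bigr)
\qquad\text{and}\qquad
\sum_{c\text{ cycle of }\sigma}\Bigl(\sum_{i\in c}x_i\Bigr)_+
\]
have the same law. Apply it to $-x_1,\dots,-x_m$ and compare the atoms at zero. It follows that there are as many permutations with all partial sums non-negative as permutations with all cycle sums non-negative.

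Fix $I$ and the increments, and let $\sigma$ run over the permutations of $[n]$ preserving each block. Let $K_\sigma$ be the cone of Definition~\ref{def:K} for this permutation. With $S_i^\sigma=\xi_{\sigma(1)}+\dots+\xi_{\sigma(i)}$, put
\[
K'_\sigma\coloneqq\{u:\langle u,S_i^\sigma\rangle=0\text{ for }i\in I,\ \langle u,S_i^\sigma\rangle\geq0\text{ for }i\notin I\}.
\]
Given $u$, let $x_i=\langle u,\xi_i\rangle$. The vector $u$ lies in none of these cones unless the $x_i$ sum to zero over each of $B_1,\dots,B_k$. If they do, then $u\in K'_\sigma$ means that the partial sums within every block are non-negative, and $u\in K_\sigma$ means that all cycle sums are non-negative. Applying Spitzer's lemma to each block, we get $\sum_\sigma\ind_{K'_\sigma}=\sum_\sigma\ind_{K_\sigma}$, and hence
\[
\sum_\sigma\chi(K'_\sigma)=\sum_\sigma\chi(K_\sigma).
\]

The vectors $S_i^\sigma$ span $\R^d$ almost surely, so $K'_\sigma$ contains no line. By Lemma~\ref{lem:exposed}, $\chi(K'_\sigma)$ is therefore the indicator of the event that $I$ is exposed for $(S_i^\sigma)_{i\in[n]}$. By (Ex), its expectation does not depend on $\sigma$. Taking expectations and averaging over $I$ gives $p_k=\E[\chi(K)]$.

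If $M\geq1$ and $K\neq\{0\}$, then $K$ is not a subspace, by Lemma~\ref{lem:exposed}(ii). Thus $\chi(K)=\ind_{\{K\neq\{0\}\}}$ on $\{M\geq1\}$. The event $\{M=0\}=\{n\in I\}$ has probability $k/n$, and on it the two sides differ by at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
Give the colour $l$ to the cycles in $B_l$, and relabel $[n]$ by an independent uniform permutation. By (Ex), this preserves the law of $K$. We obtain a \emph{coloured permutation}, by which we mean a permutation whose cycles have colours in $\{0,\dots,k\}$, each of $1,\dots,k$ being used. A given coloured permutation with $n_l$ elements of colour $l$ arises with probability
\begin{equation}\label{eq:uniform}
\frac1{\binom nk}\cdot\frac{n_0!\cdots n_k!}{n!}\cdot\frac1{n_0!\cdots n_k!}=\frac1{\binom nk\,n!}.
\end{equation}
A set $A$ of cycles is the set of tight cycles for $k!\stirsec{|A|}k$ colourings. Proposition~\ref{prop:K} thus gives
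\[
\E[f_k(C_n^B)]=\frac1{n!}\sum_{\sigma}\sum_{A}k!\stirsec{|A|}k\,\E[\chi(K(A))],
\]
where $\sigma$ runs over all permutations of $[n]$, the set $A$ runs over all sets of its cycles, and $K(A)$ refers to its cycle sums. For a proper subset $A$, the number $\chi(K(A))$ indicates whether $A$ is exposed. These sets contribute the first term of~\eqref{eq:sd}. If $A$ consists of all $N$ cycles, then $K(A)$ is a subspace of dimension $(d-N)_+$. So $\chi(K(A))$ is $2$ for $N\in\{d-1,d-3,\dots\}$ and $0$ otherwise, and these sets contribute $R_k(n,d)$.
\end{proof}

\begin{remark}
For symmetric i.i.d.\ increments, Wendel's formula~\cite{We} turns $\E[\chi(K)]$ into $2\,\P[J+\Bin(M,\frac12)\in\{d-1,d-3,\dots\}]$. This is~\eqref{eq:sym}, since $J+\Bin(M,\frac12)$ has the generating function of $\Lah(n,k)_{1/2}$ given in~\cite[Lemma~3.6]{KS}. Representations of generalized Lah distributions through random compositions are developed in~\cite[Section~6]{IKMW}.
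\end{remark}

\section{The upper bound theorem and the extremal distribution}\label{sec:ubt}
From now on $d\geq2$. We first maximize the expected face numbers, and then study a family of distributions which connects the extremal case to the symmetric one.

\subsection{The upper bound theorem}
Let $\omega(\theta)\coloneqq(1,\theta,\dots,\theta^{d-1})$ be the moment curve, and put
\[
\varphi_j(N,d)\coloneqq f_j^*\bigl(\pos\{\omega(\theta_1),\dots,\omega(\theta_N)\}\bigr),\qquad\theta_1<\dots<\theta_N.
\]
For $N\leq d$ this is $\binom Nj\ind_{\{j<N\}}$. For $N\geq d$ and $j<d$ it is the number of $(j-1)$-faces of the $(d-1)$-dimensional cyclic polytope on $N$ points, the empty face being counted for $j=0$.

\begin{theorem}[Upper bound theorem]\label{thm:ubt}
Under \textup{(Ex)} and \textup{(GP)},
\[
\E[f_k(C_n^B)]\leq U_k(n,d)\coloneqq\frac{k!}{n!}\sum_{N=1}^n\sum_{j=k}^{d-1}\stirfir nN\stirsec jk\,\varphi_j(N,d)+R_k(n,d).
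\]
The supremum of the left-hand side over i.i.d.\ increments with an absolutely continuous law equals $U_k(n,d)$.
\end{theorem}

To prove sharpness, we let each cycle sum be dominated by one of its terms. Increments of widely separated sizes were used in the symmetric setting by Kabluchko and Tarasov~\cite{KT}. Fix $\beta\in[0,1]$, and for $s\in(0,1)$ let
\begin{equation}\label{eq:heavy}
\xi_i^{(s)}\coloneqq s^{-V_i}\bigl(\eps_i\,\omega(T_i)+sZ_i\bigr).
\end{equation}
Here $V_i$ and $T_i$ are uniform on $[0,1]$, the sign $\eps_i\in\{\pm1\}$ has mean $\beta$, the vector $Z_i$ is standard Gaussian, and all these variables are independent. The $\xi_i^{(s)}$ are i.i.d.\ and absolutely continuous.

\begin{lemma}\label{lem:heavy}
Let $\cC$ be a partition of $[n]$. For $c\in\cC$, let $(\eps_c,T_c)$ be the pair $(\eps_i,T_i)$ at the index $i\in c$ with the largest $V_i$. These pairs are independent copies of $(\eps_1,T_1)$. Almost surely, for all sufficiently small $s$, the families $(\sum_{i\in c}\xi_i^{(s)})_{c\in\cC}$ and $(\eps_c\,\omega(T_c))_{c\in\cC}$ are generic and have the same exposed sets.
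\end{lemma}

\begin{proof}
The selected indices are distinct and depend only on the $V_i$, which gives the first claim. After multiplication by $s^{\max_{i\in c}V_i}$, the sum over $c$ converges to $\eps_c\,\omega(T_c)$ as $s\downarrow0$. The limiting family is generic because the $T_c$ are distinct, so Lemma~\ref{lem:exposed} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ubt}]
In view of Theorem~\ref{thm:sd}, the inequality follows once we know that $f_j^*(D_n)\leq\varphi_j(N_n,d)$. If $N_n\leq d$, there is equality. If $N_n>d$, then either $D_n=\R^d$, which has no proper faces, or the empty set is exposed. In the second case, $D_n$ is the cone over a $(d-1)$-dimensional polytope with at most $N_n$ vertices. By McMullen's theorem~\cite{McM}, such a polytope has at most as many faces of each dimension as the cyclic polytope on $N_n$ points.

Now take the increments~\eqref{eq:heavy} with $\beta=1$. Lemma~\ref{lem:heavy} and bounded convergence give $\E[f_j^*(D_n)]\to\E[\varphi_j(N_n,d)]$ as $s\downarrow0$. Hence $\E[f_k(C_n^B)]\to U_k(n,d)$.
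\end{proof}

\begin{corollary}\label{cor:order}
For fixed $1\leq k<d$, the supremum $U_k(n,d)$ has order $(\log n)^{\lfloor(d-1)/2\rfloor}$ as $n\to\infty$. In dimension three,
\[
U_1(n,3)=U_2(n,3)=2\Bigl(1+\frac12+\dots+\frac1{n-1}\Bigr).
\]
\end{corollary}

\begin{proof}
Put $q=\lfloor(d-1)/2\rfloor$. All $\varphi_j(N,d)$ are $O(N^q)$, and $\varphi_{d-1}(N,d)$ has order $N^q$. Moreover, $\E[N_n^q]\sim(\log n)^q$ and $R_k(n,d)\to0$. For $d=3$, including the term $R_k$, a permutation with $N$ cycles contributes $2N$ if $N\geq2$ and $0$ if $N=1$. This gives $2\,\E[N_n]-2/n$.
\end{proof}

\begin{remark}
Let $\xi_i=(1,\eta_i)$ with i.i.d.\ absolutely continuous $\eta_i\in\R^{d-1}$. Then $C_n^B$ is the cone over the convex hull of the running averages $(\eta_1+\dots+\eta_i)/i$, $1\leq i\leq n$. Corollary~\ref{cor:order} bounds the expected face numbers of this polytope without any moment assumption. For isotropic Cauchy vectors, the averages over the cycles are again i.i.d.\ Cauchy. In the plane, the expected number of edges of the convex hull of $N$ such points tends to $\pi^2/2$, by~\cite{BHRS} and gnomonic projection. By~\eqref{eq:sd}, the expected number of vertices of the convex hull of their running averages tends to $\pi^2$.
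\end{remark}

\subsection{Generating function and central limit theorem}
A linear functional evaluated along the moment curve is a polynomial of degree less than $d$. This leads to the following definition, which does not involve $d$.

\begin{definition}
Give the cycles of Definition~\ref{def:K} independent copies $(\eps_c,T_c)$ of $(\eps_1,T_1)$. We denote by $\Delta(n,k)_\beta$ the least degree of a non-zero polynomial $P$ such that $P(T_c)=0$ for all tight $c$ and $\eps_cP(T_c)>0$ for all loose $c$.
\end{definition}

For the increments~\eqref{eq:heavy}, Lemmas~\ref{lem:exposed} and~\ref{lem:heavy} give
\begin{equation}\label{eq:limit}
\lim_{s\downarrow0}\P[K\neq\{0\}]=\P[\Delta(n,k)_\beta<d].
\end{equation}
On $\{M=0\}$, both events simply say that $J<d$. Taking $\beta=1$ and using~\eqref{eq:pK} together with the proof of Theorem~\ref{thm:ubt}, we obtain, for all increments satisfying (Ex) and (GP),
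\begin{equation}\label{eq:best}
p_k\leq\frac{U_k(n,d)}{\binom nk}\leq\P[\Delta(n,k)_1<d]+\frac kn.
\end{equation}

\begin{theorem}[Central limit theorem]\label{thm:clt}
Fix $k\in\N$ and $\beta\in[0,1]$, and put
\[
r_\beta\coloneqq\frac12-\frac{\beta^2}{4k+2},\qquad v_\beta\coloneqq1+\frac{\beta^2}{(2k+1)^2}.
\]
Then, as $n\to\infty$,
\[
\frac{\Delta(n,k)_\beta-(k+r_\beta)\log n}{\sqrt{v_\beta(k+r_\beta)\log n}}\overset d\longrightarrow\mathcal N(0,1).
\]
\end{theorem}

Observe that $r_0=1/2$ and $r_1=k/(2k+1)$. The proof rests on an exact formula. Let
\[
g_n(z)\coloneqq\E[z^{N_n}]=\frac{z(z+1)\cdots(z+n-1)}{n!}.
\]
For $m\in\N_0$ and $t>0$, put
\[
Q_m\coloneqq\sqrt{\beta^2+\bigl((2m+1)^2-\beta^2\bigr)t^2},\qquad
\lambda_m^\pm\coloneqq\frac{1\pm Q_m}2,\qquad
\alpha_m^\pm\coloneqq1\pm\frac{(2m+1)t}{Q_m}.
\]

\begin{lemma}\label{lem:gf}
For all $t>0$,
\begin{multline*}
\E\bigl[t^{\Delta(n,k)_\beta}\bigr]=\frac1{(1+t)\binom nk}\sum_{m=0}^k(-1)^{k-m}\binom km\\
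\times\Bigl(\alpha_m^+g_n(\lambda_m^+)+\alpha_m^-g_n(\lambda_m^-)+(t-1)g_n(mt)\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
List the cycles by increasing $T_c$, and let $j(c)$ be the number of tight cycles preceding $c$. After the $J$ prescribed zeros are divided out, the polynomial must have the sign $\eps_c(-1)^{j(c)}$ at every loose $T_c$. Hence $\Delta=\Delta(n,k)_\beta$ equals $J$ plus the number of changes in this sequence of signs. In particular, $\Delta$ depends only on the word formed by the colours and on the signs.

Let $w_m(N)$ be the sum of $\E[t^\Delta]$ over all words in $\{0,\dots,m\}^N$, where the letter $0$ stands for a loose cycle and the expectation is over the signs. By~\eqref{eq:uniform} and inclusion-exclusion over the colours that are used,
\begin{equation}\label{eq:incl}
\binom nk\E[t^\Delta]=\sum_{m=0}^k(-1)^{k-m}\binom km\E[w_m(N_n)].
\end{equation}

Read a word from left to right while carrying a state in $\{\pm1\}$. Flip the state at every non-zero letter, and flip it at a letter $0$ if it differs from the sign of that letter. If the word contains a $0$, the two initial states produce $\Delta$ and $\Delta+1$ flips, in some order. Otherwise, both produce $\Delta=N$ flips. When each flip has weight $t$, the transfer matrix is
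\[
A_m=\begin{pmatrix}\frac{1+\beta}2&\bigl(m+\frac{1-\beta}2\bigr)t\\[3pt]\bigl(m+\frac{1+\beta}2\bigr)t&\frac{1-\beta}2\end{pmatrix}.
\]
The sum of the entries of $A_m^N$ is therefore $(1+t)w_m(N)+(1-t)(mt)^N$. The eigenvalues of $A_m$ are $\lambda_m^\pm$, and the sums of the entries of $A_m^0$ and $A_m^1$ are $2$ and $1+(2m+1)t$. It follows that
\[
(1+t)w_m(N)=\alpha_m^+(\lambda_m^+)^N+\alpha_m^-(\lambda_m^-)^N+(t-1)(mt)^N.
\]
Substitution in~\eqref{eq:incl} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We have $g_n(z)=n^{z-1}(1/\Gamma(z)+O(1/n))$ uniformly on compact sets. At $t=1$, the number $\lambda_k^+$ equals $k+1$, and all other arguments of $g_n$ in Lemma~\ref{lem:gf} are at most $k$. So, uniformly for real $t$ in a neighbourhood of $1$,
\[
\E[t^\Delta]=\frac{k!\,\alpha_k^+}{(1+t)\Gamma(\lambda_k^+)}\,n^{\lambda_k^+-k-1}\bigl(1+O(n^{-1/2})\bigr).
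\]
The first factor tends to $1$ as $t\to1$. With $a=2k+1$ and $t=\e^y$, Taylor expansion gives
\begin{align*}
\lambda_k^+-k-1&=\frac{a^2-\beta^2}{2a}\,y+\frac{a^4-\beta^4}{2a^3}\,\frac{y^2}2+O(|y|^3)\\
&=(k+r_\beta)\Bigl(y+v_\beta\frac{y^2}2\Bigr)+O(|y|^3).
\end{align*}
Take $y=z/\sqrt{v_\beta(k+r_\beta)\log n}$. The moment generating function of the normalized variable then converges to $\e^{z^2/2}$ for every real $z$, which implies the claim.
\end{proof}

\section{Threshold phenomena for face numbers}\label{sec:thresholds}
In this section $k\in\N$ is fixed. As in~\cite[Theorem~4.1]{KS}, we let $d\to\infty$ and consider sequences $n=n(d)\geq d$ for which
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\lim_{d\to\infty}\frac{\log n(d)}d\in[0,\infty]
\end{equation}
exists. By~\eqref{eq:pK}, we may replace $p_k$ by $\P[K\neq\{0\}]$ in all limits.

\begin{definition}
A \emph{model} assigns to each pair $n\geq d\geq2$ a law of $(\xi_1,\dots,\xi_n)$ satisfying (Ex) and (GP). It is an \emph{i.i.d.\ model} if the increments are i.i.d.\ with a law depending only on $d$. A model has \emph{threshold} $k+r$ if, along all sequences~\eqref{eq:gamma},
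\[
\lim_{d\to\infty}p_k=\begin{cases}1,&\text{if }\gamma<1/(k+r),\\0,&\text{if }\gamma>1/(k+r).\end{cases}
\]
\end{definition}

\subsection{The range of thresholds}
The next two theorems together prove~\eqref{eq:range}. The first one applies whether or not the model has a threshold.

\begin{theorem}[Universal bounds]\label{thm:bounds}
Assume~\eqref{eq:gamma}.
\begin{itemize}
\item[(a)] In every model, $p_k\to0$ if $\gamma>\frac{2k+1}{2k(k+1)}$.
\item[(b)] In every model, $p_k\to1$ if $\gamma<\frac1{k+1}$.
\item[(c)] In every i.i.d.\ model, $p_k\to1$ if $\gamma<\frac1{k+1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from~\eqref{eq:best} and Theorem~\ref{thm:clt}, since $k+r_1=2k(k+1)/(2k+1)$. Part (b) follows from~\eqref{eq:lln}, since $J+M<d$ implies $K\neq\{0\}$.

For (c) we use the inequality of Wagner and Welzl~\cite{WW}: the convex hull of $N\geq1$ i.i.d.\ absolutely continuous vectors in $\R^{d'}$ contains the origin with probability at most $\P[\Bin(N-1,\frac12)\geq d']$. (For a related application to faces spanned by independent points, see~\cite{Le}.) Positive spanning is an open condition. Adding a small Gaussian noise therefore shows that $N$ i.i.d.\ vectors with an arbitrary law positively span $\R^{d'}$ with probability at most $\P[\Bin(N,\frac12)\geq d']$.

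Condition on $I$, on the tight cycles and on their sums, and suppose that $J<d$. These sums span a subspace $L$ of dimension $J$. Let $q_m$ be the probability that an independent $m$-step walk, projected onto $L^\perp$, positively spans $L^\perp$. This is also the probability that its cycle sums do so. For $m\geq d-J$ this follows from Proposition~\ref{prop:K} with $k=0$, and for smaller $m$ both probabilities vanish. Hence the conditional probability of $K=\{0\}$ is $q_{|B_0|}$.

Let $x=n/(n+1)$, and let $\nu$ be independent of everything else, with $\P[\nu=m]=(1-x)x^m$ for $m\in\N_0$. Since $q_m$ is non-decreasing and $\P[\nu\geq n]\geq1/\e$,
\[
q_{|B_0|}\leq q_n\leq\e\,\E[q_\nu].
\]
In a uniform permutation of $[\nu]$, the numbers of cycles of lengths $j=1,2,\dots$ are independent Poisson variables with means $x^j/j$; see~\cite{SL}. The cycle sums thus form a Poisson process of total intensity $\log(n+1)$. Given their number, they are i.i.d.\ when listed in random order. The Wagner--Welzl inequality and Poisson thinning give $\E[q_\nu]\leq\P[\Poi(\frac12\log(n+1))\geq d-J]$. Removing the conditioning, and bounding by $1$ on $\{J\geq d\}$, we arrive at
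\[
\P[K=\{0\}]\leq\e\,\P\bigl[J+\Poi(\tfrac12\log(n+1))\geq d\bigr],
\]
with independent summands. By~\eqref{eq:lln}, the right-hand side tends to $0$.
\end{proof}

\begin{theorem}[All values occur]\label{thm:all}
\leavevmode
\begin{itemize}
\item[(a)] For every $\beta\in[0,1]$ there is an i.i.d.\ model with absolutely continuous increments which, for every $k\in\N$, has threshold $k+r_\beta$. In this model, if
\[
(k+r_\beta)\log n=d+z\sqrt d+o(\sqrt d)
\]
for some $z\in\R$, then $p_k\to\Phi(-z/\sqrt{v_\beta})$, where $\Phi$ is the standard normal distribution function. For $\beta=1$, no model has a larger upper limit of $p_k$ along such a sequence.
\item[(b)] For every $r\in(\frac12,1]$ there is a model with threshold $k+r$.
\end{itemize}
\end{theorem}

We shall use Wendel's formula~\cite{We}, which says that $m\geq1$ independent standard Gaussian vectors positively span $\R^{d'}$ with probability $\P[\Bin(m-1,\frac12)\geq d']$. It has the following consequence. If $L\subseteq\R^d$ is a subspace of dimension $\min\{\ell,d\}$ and $Z_1,\dots,Z_m$, $m\geq0$, are independent standard Gaussian vectors, then the cone $C=\{u\in L^\perp:\langle u,Z_i\rangle\geq0\text{ for all }i\}$ satisfies
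\begin{equation}\label{eq:wendel}
\P[\ell+\Bin(m,\tfrac12)<d]\leq\P[C\neq\{0\}]\leq\P[\ell+\Bin(m,\tfrac12)\leq d].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) In dimension $d$, use the increments~\eqref{eq:heavy} with $s=s_d$. By~\eqref{eq:limit}, we can choose $s_d$ so small that
\[
\bigl|\P[K\neq\{0\}]-\P[\Delta(n,k)_\beta<d]\bigr|\leq1/d
\]
for the finitely many pairs $(n,k)$ with $k<d\leq n\leq\e^{d^2}$. If $\gamma<\infty$, this range eventually contains $n(d)$, and the stated limits follow from Theorem~\ref{thm:clt}. The case $\gamma=\infty$ is covered by Theorem~\ref{thm:bounds}(a). The last assertion follows from~\eqref{eq:best}.

(b) We hide a bridge with long steps inside a symmetric walk. Let $b=2r-1$, and let $E$ be a uniform random subset of $[n]$ of size $\lceil n^b\rceil$. Let $(W_i)_{i\in E}$ be standard Gaussian vectors conditioned to have sum zero, and put $W_i=0$ for $i\notin E$. With independent standard Gaussian $Z_i$ and a constant $\Lambda>0$, the vectors $\xi_i=Z_i+\Lambda W_i$ satisfy (Ex) and (GP).

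Call a cycle \emph{heavy} if it meets $E$, and \emph{light} otherwise. Let $H$ be the number of heavy cycles, and let $J'$ and $M'$ be the numbers of light tight and light loose cycles. Deleting the elements outside $E$ from the cycles in $B_l$ leaves a uniform permutation of $E\cap B_l$. Since $\log|E\cap B_l|/\log n\to b$ in probability, each block contains $(b+o(1))\log n$ heavy cycles. Together with~\eqref{eq:lln}, this shows that $X\coloneqq H+J'+\Bin(M',\frac12)$ satisfies
\[
\frac X{\log n}\to(k+1)b+\Bigl(k+\frac12\Bigr)(1-b)=k+r\qquad\text{in probability}.
\]

Condition on $E$ and on the cycles. Declaring all heavy cycles tight makes $K$ smaller, and the light loose cycle sums are independent centered Gaussian vectors, independent of the other sums. So~\eqref{eq:wendel} gives $\P[K\neq\{0\}]\geq\P[X<d]$ for every $\Lambda$.

For the opposite bound, note that $Y_c/\Lambda\to W_c\coloneqq\sum_{i\in c}W_i$ as $\Lambda\to\infty$. Define $K_\infty$ like $K$, with $W_c$ in place of $Y_c$ for heavy $c$. These $W_c$ sum to zero, so all their constraints are equalities. Any $H-1$ of them are jointly non-degenerate Gaussian. Hence~\eqref{eq:wendel} applies with $\ell=H-1+J'$ and gives $\P[K_\infty\neq\{0\}]\leq\P[X\leq d+1]$. By compactness, $K_\infty=\{0\}$ implies $K=\{0\}$ for all large $\Lambda$. We can therefore choose $\Lambda=\Lambda(n,d)$ such that
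\[
\P[X<d]\leq\P[K\neq\{0\}]\leq\P[X\leq d+1]+1/n.
\]
This model has threshold $k+r$.
\end{proof}

\subsection{Gaussian and Cauchy increments with a drift}
The simplest way to break symmetry is to shift the increments. For Gaussian increments, this has no effect on the threshold as soon as $k\geq1$.

\begin{theorem}\label{thm:gauss}
For any vectors $\mu_d\in\R^d$, the i.i.d.\ model with increments $\mathcal N(\mu_d,\mathrm{Id})$ has threshold $k+\frac12$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bounds}, it remains to show that $p_k\to0$ when $1/(k+\frac12)<\gamma<\infty$. In this case $\log n$ has order $d$. Let $c_0$ be a longest tight cycle. With probability tending to $1$, we have $|c_0|\geq i_k/J\geq n/d^2$, and we work on this event. Call a cycle \emph{short} if $|c|\leq n/d^6$. The expected number of cycles that are not short is at most $(k+1)(1+6\log d)=o(\log n)$. Thus~\eqref{eq:lln} also holds for the numbers $J'$ and $M'$ of short tight and short loose cycles.

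Enlarge $K$ by keeping only the constraints of $c_0$ and of the short cycles. Since $c_0$ is tight, the enlarged cone does not change if each short $Y_c$ is replaced by
\[
\frac1{\sqrt{|c|}}\Bigl(Y_c-\frac{|c|}{|c_0|}Y_{c_0}\Bigr)=Z_c-\sqrt{\frac{|c|}{|c_0|}}\,Z_{c_0},
\qquad Z_c\coloneqq\frac{Y_c-|c|\mu_d}{\sqrt{|c|}}.
\]
Given the cycles and $Z_{c_0}$, the new vectors are independent Gaussian vectors with identity covariance. The squared norms of their means add up to at most $(J+M)d^{-4}\|Z_{c_0}\|^2$, which tends to $0$ in probability. So the total variation distance between their joint law and the standard Gaussian law tends to $0$ in probability. By~\eqref{eq:wendel},
\[
\P[K\neq\{0\}]\leq\P[J'+\Bin(M',\tfrac12)\leq d]+o(1)\to0.\qedhere
\]
\end{proof}

Cauchy increments behave differently, because their drift is equally visible in cycles of all lengths. Recall that a standard isotropic Cauchy vector has the law of $Z/|\zeta|$, where the vector $Z$ and the number $\zeta$ are independent and standard Gaussian. Averages of independent copies have the same law.

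\begin{theorem}\label{thm:cauchy}
Let $\kappa>0$ and $\rho=\kappa^2/(1+\kappa^2)$. The i.i.d.\ model whose increments are standard isotropic Cauchy vectors shifted by a vector of length $\kappa$ has threshold $k+r$, where $r$ is the unique solution in $(0,\frac12)$ of
\begin{equation}\label{eq:tan}
\rho\tan(\pi r)=\pi(k+r).
\end{equation}
The same holds with $\rho=1$ for the increments $(1,\eta_i)$, where the $\eta_i$ are i.i.d.\ standard isotropic Cauchy vectors in $\R^{d-1}$.
\end{theorem}

For $\rho=1$, the threshold is $x_k/\pi$, where $x_k$ is the $k$-th positive root of $\tan x=x$. Its first two values are $1.430\ldots$ and $2.459\ldots$.

\begin{proof}
Given the cycles, the vectors $Y_c/|c|$ are independent copies of $\xi_1$. We may assume that the shift is along the first axis. Multiply each vector by its own factor $|\zeta|$ and rescale the first coordinate. Neither operation affects the event $K\neq\{0\}$, and the vectors become $(w_c,G_c)\in\R\times\R^{d-1}$. Here the $G_c$ are standard Gaussian, the $w_c$ are copies of
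\[
w=\sqrt\rho\,|\zeta|+\sqrt{1-\rho}\,\zeta'
\]
with independent standard Gaussian $\zeta,\zeta'$, and all $w_c,G_c$ are independent. On $\{M\geq1\}$, Lemma~\ref{lem:exposed}(iii) says that $K\neq\{0\}$ exactly when the kernel of the matrix with columns $G_c$ intersects the cone
\[
T\coloneqq\Bigl\{h\in\R^J\times\R_+^M:\sum_ch_cw_c=0\Bigr\}
\]
only in $0$.

For a closed convex cone $T\subseteq\R^N$, let $\delta(T)\coloneqq\E\|\Pi_Tg\|^2$, where $\Pi_T$ is the metric projection and $g$ is standard Gaussian. By~\cite[Theorem~I]{ALMT}, for $\eta\in(0,1)$ and $a_\eta=\sqrt{8\log(4/\eta)}$, the kernel of a standard Gaussian $m\times N$ matrix intersects $T$ only in $0$ with probability at least $1-\eta$ if $m\geq\delta(T)+a_\eta\sqrt N$, and with probability at most $\eta$ if $m\leq\delta(T)-a_\eta\sqrt N$. In our case $m=d-1$, and $N=J+M$ has order $\log n$. It therefore suffices to prove that $\delta(T)/\log n\to k+r$ in probability.

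The norm $\|\Pi_Tg\|$ is the distance from $g$ to the polar cone of $T$, which is $(\{0\}^J\times\R_-^M)+\R(w_c)_c$. Thus $\|\Pi_Tg\|^2=\min_{\tau\in\R}F_n(\tau)$, where
\[
F_n(\tau)\coloneqq\sum_{c\text{ tight}}(g_c-\tau w_c)^2+\sum_{c\text{ loose}}(g_c-\tau w_c)_+^2.
\]
Let $g_0$ be a standard Gaussian number independent of $\zeta,\zeta'$. By~\eqref{eq:lln} and the law of large numbers, for each $\tau$,
\[
\frac{F_n(\tau)}{\log n}\to F(\tau)\coloneqq k\,\E[(g_0-\tau w)^2]+\E[(g_0-\tau w)_+^2]\qquad\text{in probability}.
\]
These functions are convex and $F(\tau)\geq k(1+\tau^2)$, so the minima converge in probability as well. They converge in $L^1$, because $\min F_n\leq\|g\|^2$ and $\|g\|^2/\log n$ is bounded in $L^2$. Taking the conditional expectation given $T$, we get $\delta(T)/\log n\to\min F$ in $L^1$.

It remains to compute $\min F$. Define $\psi\in(0,\pi)$ by $\cos\psi=\tau\sqrt\rho/\sqrt{1+\tau^2}$. This is a smooth change of variables from $\R$ onto the interval where $\cos^2\psi<\rho$, and $1+\tau^2=\rho/(\rho-\cos^2\psi)$. We can write
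\[
g_0-\tau w=\sqrt{1+\tau^2}\,\bigl(\zeta''\sin\psi-|\zeta|\cos\psi\bigr)
\]
with a standard Gaussian $\zeta''$ independent of $\zeta$. In polar coordinates, $(\zeta'',|\zeta|)=(R\cos\theta,R\sin\theta)$, where $\theta$ is uniform on $(0,\pi)$, independent of $R$, and $\E[R^2]=2$. The expression in parentheses equals $R\sin(\psi-\theta)$, which is positive exactly for $\theta<\psi$. Consequently,
\[
F=(1+\tau^2)\Bigl(k+\frac2\pi\int_0^\psi\sin^2\theta\,d\theta\Bigr)
=\frac\rho\pi\cdot\frac{k\pi+\psi-\sin\psi\cos\psi}{\rho-\cos^2\psi}.
\]
The derivative in $\psi$ is a positive multiple of $\rho\sin\psi-(k\pi+\psi)\cos\psi$. At a minimizer we thus have $\psi<\pi/2$ and $\rho\tan\psi=k\pi+\psi$. This equation has exactly one root in $(0,\pi/2)$, since $\rho\tan\psi-\psi-k\pi$ is convex there, negative at $0$ and unbounded above. At this root,
\[
F=\frac\rho\pi\cdot\frac{\rho\tan\psi-\sin\psi\cos\psi}{\rho-\cos^2\psi}=\frac{\rho\tan\psi}\pi=k+\frac\psi\pi.
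\]
With $r=\psi/\pi$, this is~\eqref{eq:tan}.
\end{proof}

\section{Application to the recovery of monotone signals}\label{sec:cs}
We use the signal model of~\cite[Section~5]{KS}. Let $B^{(n)}$ be the cone of all $x\in\R^n$ with $x_1\geq\dots\geq x_n\geq0$. Fix $a_1,\dots,a_k>0$, choose a uniform random $k$-subset $I=\{i_1<\dots<i_k\}$ of $[n]$, and let $x_m=\sum_{l:\,i_l\geq m}a_l$. Let $G$ be a $d\times n$ matrix independent of $I$. We write $\mathrm{Unique}(G,x,B^{(n)})$ for the event that no other element of $B^{(n)}$ has the image $Gx$.

Gaussian matrices need about $(k+\frac12)\log n$ rows for this event to be likely~\cite[Theorem~5.1]{KS}; see also~\cite{Pn} for prescribed jump positions. The next theorem finds the optimum over all matrices with exchangeable columns. This class contains every deterministic matrix whose columns have been shuffled, and no general position is assumed in part (a).

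\begin{theorem}\label{thm:cs}
Fix $k\in\N$ and assume~\eqref{eq:gamma}.
\begin{itemize}
\item[(a)] If the columns of $G$ are exchangeable and $k<d\leq n$, then
\[
\P[\mathrm{Unique}(G,x,B^{(n)})]\leq U_k(n,d)\Big/\binom nk.
\]
This bound is best possible, and it tends to $0$ if $\gamma>\frac{2k+1}{2k(k+1)}$.
\item[(b)] There are absolutely continuous laws on $\R^d$, depending only on $d$, such that for i.i.d.\ columns with these laws the probability tends to $1$ whenever $\gamma<\frac{2k+1}{2k(k+1)}$.
\item[(c)] For i.i.d.\ columns with arbitrary absolutely continuous laws, the probability tends to $1$ whenever $\gamma<\frac1{k+1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be the columns of $G$. For $y\in\R^n$ and $y_{n+1}=0$, we have $Gy=\sum_i(y_i-y_{i+1})S_i$. The differences $y_i-y_{i+1}$ identify $B^{(n)}$ with $\R_+^n$, and $x$ with a vector whose support is $I$. Recovery is therefore unique if and only if
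\begin{equation}\label{eq:null}
\text{the only }h\in\R^I\times\R_+^{[n]\setminus I}\text{ with }\sum_ih_iS_i=0\text{ is }h=0.
\end{equation}
Under (GP), Lemma~\ref{lem:exposed} shows that~\eqref{eq:null} has probability $p_k$. Parts (b) and (c) now follow from Theorem~\ref{thm:all}(a) with $\beta=1$ and from Theorem~\ref{thm:bounds}(c).

For (a), let $Z$ be an independent standard Gaussian $d\times n$ matrix. For $s>0$, the columns of $G+sZ$ satisfy (Ex) and (GP), so Theorem~\ref{thm:ubt} gives the bound for $G+sZ$. Condition~\eqref{eq:null} is open in the matrix. Letting $s\downarrow0$ and applying Fatou's lemma gives the bound for $G$. Its sharpness is part of Theorem~\ref{thm:ubt}, and its limit follows from~\eqref{eq:best} and Theorem~\ref{thm:clt}.
\end{proof}

\begin{remark}
The logarithm is the price of the random order of the columns. If the order can be designed, the matrix with $S_i=\omega(i)$ recovers every signal with $k$ jumps from $2k+1$ measurements, as the polynomial $\prod_l(\theta-i_l)^2$ shows. This is the classical neighbourliness of cyclic polytopes.
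\end{remark}

For a single jump, the best matrix with i.i.d.\ columns thus needs $\frac43\log n$ rows to first order. A row of ones on top of isotropic Cauchy columns needs $1.430\ldots\log n$ rows. Gaussian columns need $\frac32\log n$ rows whatever their mean, and no absolutely continuous law needs more. These statements concern exact measurements. The laws~\eqref{eq:heavy} produce columns of very different lengths, and we make no claim about stability under noise.

\end{document}
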